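\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Bilinear bandits with arbitrary arms]{Bilinear bandits with arbitrary arms: the sample complexity of low-rank rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a bilinear bandit, a learner selects two arms $x,y\in\R^d$ and observes $x^\T\Theta y$ with noise. Classical experimental design finds an $\eps$-optimal pair from $O(d^3/\eps^2)$ observations. When $\Theta$ has rank $r$, we show that $\widetilde O(d^{5/2}\sqrt r/\eps^2)$ observations suffice, with no condition on the arm sets or on the spectrum of $\Theta$. We also prove a lower bound of $\widetilde\Omega((d^{5/2}+rd^2)/\eps^2)$. The optimal exponent of the dimension is therefore $5/2$ for every fixed rank and $3$ when the rank is proportional to $d$. In the latter case we also determine the minimax cumulative regret, which is $\widetilde\Theta(d^{3/2}\sqrt T)$. Our main tool is a nonlinear substitute for a step of the power method that can be carried out inside any symmetric convex body.
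\end{abstract}

\maketitle

\section{Introduction}

Let $X$ and $Y$ be known finite subsets of $\R^d$, of any size, and let $\Theta$ be an unknown $d\times d$ matrix. In round $t$, a learner uses its past observations to select arms $a_t\in X$ and $a_t'\in Y$, and receives
\begin{equation}\label{eq:model}
R_t:=a_t^\T\Theta a_t'+\xi_t,
\end{equation}
where the $\xi_t$ are independent standard Gaussian variables. This is the bilinear bandit of Jun, Willett, Wright and Nowak \cite{JWWN}. It models experiments on pairs, such as a drug and a protein, in which each member has its own feature vector.

Interactions of this kind are often driven by a few factors, so one assumes that $\Theta$ has low rank. Write
\[
\|\Theta\|_{X,Y}:=\max_{x\in X,\,y\in Y}|x^\T\Theta y|,
\]
and let $\mathcal M_r$ be the set of matrices of rank at most $r$ with $\|\Theta\|_{X,Y}\le1$. A pair is \emph{$\eps$-optimal} if its mean reward is within $\eps$ of the largest one. Let $T_*(d,r,\eps)$ be the least $T$ such that, for all $X$ and $Y$, some algorithm using $T$ observations returns an $\eps$-optimal pair with probability at least $2/3$ for every $\Theta\in\mathcal M_r$. We ask how much low rank reduces $T_*$.

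The natural benchmark ignores the rank. It follows from the theory of optimal designs, and we recall its short proof in Appendix \ref{app:B}.

\begin{theorem}[Classical bound]\label{thm:classical}
Let $\eps,\delta\in(0,1/2]$. For all $X$ and $Y$, there is a non-adaptive design with $O(d^2(d+\log(1/\delta))/\eps^2)$ observations and an estimator $\widehat\Theta$ such that $\|\widehat\Theta-\Theta\|_{X,Y}\le\eps$ with probability at least $1-\delta$.
\end{theorem}

A matrix of rank $r$ has only about $2dr$ parameters, so $d^3$ may look wasteful. However, a random pair of unit vectors sees a rank-one matrix of norm $\eps$ at strength $\eps/d$. One observation then carries about $\eps^2/d^2$ bits, and $d$ bits are needed. Reasoning of this kind led to the conjecture that the cubic dependence cannot be avoided \cite{JWWN,LMT}.

For Euclidean balls the conjecture is false. Lattimore and Hao \cite{LH} and Huang et al.\ \cite{Huang} showed that $\widetilde O(d^2/\eps^2)$ observations suffice in the rank-one case. Their algorithms play the current estimate of the singular vector as an arm, and this amplifies the signal in the next round. For general arm sets the estimate need not be an arm, or even be close to one. Lattimore and Hao asked whether their analysis extends to low-rank bandits without the special assumptions on the actions and on the matrix.

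We answer this question for the sample complexity of the model \eqref{eq:model}. Amplification is possible for all arm sets, but in the worst case it saves a factor $\sqrt d$ and no more. Here is a simplified form of the main result. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log(d/\eps)$, or of $\log(dT)$ in regret bounds.

\begin{theorem}[Arbitrary arms; simplified asymptotic version]\label{thm:friendly}
For $1\le r\le d$ and $0<\eps\le1/4$,
\[
T_*(d,r,\eps)=\widetilde O\left(\frac{d^{5/2}\sqrt r}{\eps^2}\right).
\]
\end{theorem}

No singular value, spectral gap or condition number appears in this bound, and neither does the number of arms. It improves on Theorem \ref{thm:classical} by a factor $\sqrt{d/r}$, up to logarithms. The next theorem shows that the exponent $5/2$ is correct, and that the improvement has to disappear as $r$ approaches $d$.

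\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,d_0>0$ with the following property. For $d\ge d_0$, $1\le r\le d$ and $0<\eps\le1/4$, there are sets $X,Y\subset\R^d$ such that every algorithm using
\[
T\le\frac{c}{\eps^2}\left(\frac{d^{5/2}}{\log^2d}+rd^2\right)
\]
observations fails to return an $\eps$-optimal pair with probability at least $1/2$ for some $\Theta\in\mathcal M_r$.
\end{theorem}

For large $d$, the three theorems together give
\[
T_*(d,r,\eps)=
\begin{cases}
\widetilde\Theta(d^{5/2}/\eps^2)&\text{if $r$ is fixed or polylogarithmic in $d$},\\
\Theta(d^3/\eps^2)&\text{if $r$ is proportional to $d$}.
\end{cases}
\]
We do not determine the exact dependence on $r$ between these two regimes. There, apart from logarithms, our bounds differ by the factor $\min\{\sqrt r,\sqrt{d/r}\}$.

\section{Main results}\label{sec:main}

\subsection{Uniform estimation}
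We prove more than Theorem \ref{thm:friendly} requires: the rewards of all pairs can be learned at once.

\begin{theorem}[Arbitrary arms]\label{thm:main}
Let $1\le r\le d$ and $\eps,\delta\in(0,1/2]$, and put $\Lambda:=\log(d/(\eps\delta))$. For all $X$ and $Y$, there is an algorithm that uses at most
\begin{equation}\label{eq:budget}
C\,\frac{d^{5/2}\sqrt r\,\Lambda^6}{\eps^2}
\end{equation}
observations and returns a matrix $\widehat\Theta$ of rank at most $r$ such that, for every $\Theta\in\mathcal M_r$,
\[
\|\widehat\Theta-\Theta\|_{X,Y}\le\eps
\]
with probability at least $1-\delta$. Here $C$ is an absolute constant.
\end{theorem}

A best pair for $\widehat\Theta$ is $2\eps$-optimal for $\Theta$, so Theorem \ref{thm:friendly} follows.

\begin{remark}
Since \eqref{eq:budget} does not involve $|X|$ or $|Y|$, the theorem extends to compact arm sets by passing to fine nets. It is a statement about the number of observations. The algorithm uses exhaustive search, and we make no claim about its running time. We have not optimized the power of $\Lambda$.
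\end{remark}

\subsection{Regret bounds}
Let $\mathcal R(d,r,T)$ be the supremum over $X,Y$ of the minimax value, over $\mathcal M_r$, of the expected cumulative regret $T\max_{x,y}x^\T\Theta y-\E\sum_{t\le T}R_t$.

\begin{corollary}[Cumulative regret]\label{cor:regret}
For $d\ge d_0$, $1\le r\le d$ and $T\ge2$,
\begin{align*}
\mathcal R(d,r,T)&\ge c\min\left\{T,\ \Big(\frac{d^{5/4}}{\log d}+d\sqrt r\Big)\sqrt T\right\},\\
\mathcal R(d,r,T)&=\widetilde O\left(\min\left\{d^{5/6}r^{1/6}T^{2/3},\ d^{3/2}\sqrt T\right\}\right).
\end{align*}
In particular, $\mathcal R(d,r,T)=\widetilde\Theta(d^{3/2}\sqrt T)$ if $r$ is proportional to $d$ and $T\ge d^3$.
\end{corollary}

The upper bound $d^{3/2}\sqrt T$ is due to Jang, Jun, Yun and Kang \cite{JJYK}, who left the optimal rate open. The corollary shows that their bound is optimal for unrestricted $\Theta$. For fixed rank, it shows that the average regret starts to decay at $T=\widetilde\Theta(d^{5/2})$. We do not obtain a matching cumulative regret bound for small rank and long horizons. The obstacle is that the nearly optimal pairs need not form a product set.

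\subsection{Comparison to other results in the literature}
Jun et al.\ \cite{JWWN} obtained regret $\widetilde O(d^{3/2}\sqrt{rT})$, with factors that depend on the smallest nonzero singular value and on the conditioning of the arms. Lu, Meisami and Tewari \cite{LMT} reached the same order for general matrix-valued arms. Refinements under exploration or spectral conditions appear in \cite{KHL,JZJ}, and gap-dependent bounds for pure exploration, again with spectral parameters, appear in \cite{MXHN}. To our knowledge, the best published bound on $T_*$ that holds for all arm sets and all spectra is the one given by Theorem \ref{thm:classical}.

The works closest to ours are \cite{LH,Huang}. Both use a Euclidean ball as the action set. The second also treats higher rank, by way of the noisy power method \cite{HP}. The adversarial problem on the sphere was introduced in \cite{KN} and solved, up to logarithms, in \cite{BOS}. For bandit convex optimization, Rajaraman and Han \cite{RH} recently proved a sample complexity lower bound of order $\min\{d^{5/2}/\eps^2,d^2/\eps^4\}$. Their hard functions are not bilinear, and our construction is different.

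Several ingredients of the proofs are borrowed.
\begin{itemize}
\item Reconstruction of a matrix from a few rows and columns is the skeleton approximation of \cite{GTZ}.
\item Our initial design combines precision sampling \cite{AKO} with leverage score sampling \cite{SS}.
\item We count iterations by a determinant argument familiar from linear bandits \cite{APS}.
\item During the search, we test the noise only against a family of dimension about $r$ that is attached to the signal, so that $\sqrt r$ replaces $\sqrt d$. This device underlies the random perturbation bounds of O'Rourke, Vu and Wang \cite{OVW}.
\item The lower bound uses a form of soft covering \cite{HV}.
\end{itemize}

\subsection{Outline and notation}
Section \ref{sec:tools} contains the tools, including the key Lemma \ref{lem:response}, and an overview. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}. The concentration estimates used there are proved in Section \ref{sec:noise}, and the key lemma in Section \ref{sec:response}. Appendix \ref{app:A} proves Theorem \ref{thm:lower}, and Appendix \ref{app:B} contains the remaining short proofs.

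We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the Euclidean unit ball, and $\|v\|_P:=(v^\T Pv)^{1/2}$ for a positive semidefinite matrix $P$. For a compact set $K$, put $h_K(w):=\max_{y\in K}\ip wy$. If $K$ is a symmetric convex body, $|\cdot|_K$ is the norm with unit ball $K$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{Basic tools and an overview of the proof}\label{sec:tools}

\subsection{Linear algebra}
We may assume that $X$ and $Y$ span $\R^d$. Indeed, projecting $\Theta$ onto their spans changes no reward and does not increase the rank. We can then adjoin bases of the orthogonal complements as extra arms. These arms have mean reward zero, so the learner can simulate them.

The next lemma is a known exchange argument; see \cite{BMV}.

\begin{lemma}\label{lem:design}
After an invertible linear change of coordinates, $Y\subset\mathbb B$ and there are $y_1^\circ,\dots,y_{2d}^\circ\in Y$ with $\sum_jy_j^\circ(y_j^\circ)^\T=I$.
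\end{lemma}

We apply the lemma to $Y$ and to $X$, which gives vectors $x_i^\circ$, and we transform $\Theta$ so that the rewards are unchanged. Then
\begin{equation}\label{eq:crude}
\|\Theta\|^2\le\sum_{i,j}\big((x_i^\circ)^\T\Theta y_j^\circ\big)^2\le4d^2 .
\end{equation}
Let $K_X:=\conv(X\cup-X)$ and $K_Y:=\conv(Y\cup-Y)$. Both lie in $\mathbb B$. Their points can be used as if they were arms.

\begin{lemma}[Measurements]\label{lem:measure}
Let $M=\sqrt\kappa\,\Theta$ with $\kappa>0$. Let $x\in K_X$, $y\in K_Y$ and $\omega,\omega',\rho\in(0,1]$.
\begin{enumerate}
\item[(i)] (Rows) One can obtain $M^\T(\sqrt\omega x)+g$, with a fresh $g\sim N(0,I_d)$, from at most $2d(\kappa\omega+d+1)$ observations. If $x\in X$, then $2d(\kappa\omega+1)$ suffice. The same holds for columns.
\item[(ii)] (Entries) From $\lceil\kappa\omega\omega'/\rho^2\rceil$ observations, one can estimate $\sqrt{\omega\omega'}\,x^\T My$ with an error $e$ that satisfies $\E[\exp(\lambda e)\mid\text{past}]\le\exp(\lambda^2\rho^2)$ for all $\lambda\in\R$.
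\end{enumerate}
\end{lemma}

\subsection{The response map}
Given a noisy row $w+g$, the power method uses a multiple of $w+g$ as its next query. The following lemma provides a replacement that stays inside a prescribed body.

\begin{lemma}[Response map]\label{lem:response}
There is an absolute constant $C_0\ge24$ with the following property. Let $K\subset\mathbb B$ be a symmetric convex body in $\R^d$, and let
\[
1\le L\le d,\qquad\tau\ge\frac{C_0d\log(2d)}{\sqrt L},\qquad\rho:=\frac{16\sqrt d}{\tau}.
\]
Then there are a nonempty set $\mathcal N\subset K$ with $|\mathcal N|\le e^L$ and a $1$-Lipschitz map $b:\R^d\to K\cap\rho\mathbb B$ such that, for all $w\in\R^d$ and $u>0$, and for $g\sim N(0,I_d)$,
\[
\Prob\big(\ip w{b(w+g)}<\Psi(w)-3\rho u\big)\le3e^{-u^2/2},
\]
where
\[
\Psi(w):=\max_{0\le\theta\le\sqrt d}\ \frac{\theta}{2\tau}\big(h_K(w)-h_{\mathcal N}(w)-2\theta\big).
\]
\end{lemma}

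Note that $\rho\le1$ and that $\Psi$ is $1$-Lipschitz. The lemma describes an alternative. If $w$ has a large inner product with some point of $K$, then either a point of the short list $\mathcal N$ captures much of it, or $b(w+g)$ is positively correlated with $w$. The second case is useful even when $\|w\|$ is far smaller than $\|g\|$.

\subsection{Additional tools}
We use the following published results. Throughout, $g$ is a standard Gaussian vector.

\begin{lemma}[$\ell$-position; \cite{FT} and {\cite[Chapters 2 and 3]{Pisier}}]\label{lem:ell}
For every symmetric convex body $K\subset\R^d$, there is a positive definite matrix $S$ such that
\[
\E|Sg|_K\cdot\E h_K(S^{-1}g)\le Cd\log(2d).
\]
\end{lemma}

\begin{lemma}[Gaussian estimates; see \cite{LT,Ver}]\label{lem:gauss}
\leavevmode
\begin{enumerate}
\item[(i)] If $F$ is finite and its points are at mutual distance at least $\tau$, then $\E h_F(g)\ge c\tau\sqrt{\log|F|}$.
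\item[(ii)] If $\Prob(g\in\mathcal G)\ge1/2$, then $\Prob(\dist(g,\mathcal G)>u)\le e^{-u^2/2}$. If $f$ is $1$-Lipschitz, then $\Prob(f(g)>\E f(g)+u)\le e^{-u^2/2}$.
\item[(iii)] An $n_1\times n_2$ standard Gaussian matrix $G$ satisfies $\E\|G\|\le\sqrt{n_1}+\sqrt{n_2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Matrix Chernoff bound; \cite{Tropp}]\label{lem:chernoff}
Let $Z_i$ be independent positive semidefinite $r\times r$ matrices with $\|Z_i\|\le R$ and $\sum_i\E Z_i=I$. Then $\sum_iZ_i\succeq I/2$ with probability at least $1-re^{-1/(8R)}$.
\end{lemma}

\subsection{Overview of the proof}
We estimate the matrix from $\widetilde O(r)$ rows and columns, and the difficulty is to find good ones. We keep a list of rows and a list of columns. For each sparse combination $w$ of the listed rows, Lemma \ref{lem:response} proposes new columns. We accept a proposal if it sees $w$ more strongly than all previously accepted columns together. New rows are found in the same way. Each acceptance doubles an $r$-dimensional determinant, so the search ends after $\widetilde O(r)$ steps.

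Measuring the lists again after each step would cost an extra factor $r$, so we reuse the data. This is possible because, however the lists evolve, $w$ stays in the $r$-dimensional row space, and its noise is a sparse combination of fixed Gaussian vectors.

When the search ends, the failure of all proposals gives a family of inequalities between norms on $\R^r$. We use one inequality for each dyadic scale of singular values to show that the accepted rows and columns determine every reward. No gap between the scales is needed.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $C_1$ and $C_2$ be large absolute constants, and define
\begin{equation}\label{eq:param}
\begin{gathered}
m:=\lceil C_1r\Lambda\rceil,\qquad\mu:=m\Lambda,\qquad L:=\sqrt{d\mu},\\
\tau:=\frac{C_0d\Lambda}{\sqrt L},\qquad\rho:=\frac{16\sqrt d}\tau,\qquad\kappa:=\Big(\frac{C_2\tau\Lambda}{\eps}\Big)^2 .
\end{gathered}
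\end{equation}
It suffices to estimate every reward to within $\eps/4$. We can then return any matrix of rank at most $r$ that agrees with these estimates to within $\eps/2$.

If $\mu>d$ or $\kappa>e^{3\Lambda}$, Theorem \ref{thm:classical} already does this within the budget \eqref{eq:budget}. In the first case $d^3\le d^{5/2}\sqrt\mu$. In the second, the classical cost is at most $Ce^{3\Lambda}\le C\kappa$. We therefore assume that $\mu\le d$ and $\kappa\le e^{3\Lambda}$. Then
\begin{equation}\label{eq:relations}
\mu\le L\le d,\qquad\rho\sqrt\mu=\frac{16L}\tau,\qquad\sqrt{\frac{2d}m}\le\frac\tau{\sqrt L},\qquad ce^{-2\Lambda}\le\rho\le1 .
\end{equation}
Until the count of observations in Step 5, the constants $C$ do not depend on $C_1$ or $C_2$.

Put $M:=\sqrt\kappa\,\Theta$. Let $U$ and $V$ be the ranges of $M$ and $M^\T$. Let $\mathcal N$, $b$ and $\Psi$ be given by Lemma \ref{lem:response} for $K=K_Y$. Every construction and statement below has a mirror image, with rows and columns exchanged, and we use both.

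\subsection*{The algorithm}
Draw independent $\zeta_1,\dots,\zeta_{2d}$ uniformly from $(0,1)$, and put $\omega_i:=\min\{1,m/(d\zeta_i)\}$. The row list starts with the \emph{seeds} $x_i:=\sqrt{\omega_i}\,x_i^\circ$ for $i\le2d$. The column list $(y_j)$ starts in the same way. Later members of the lists are called \emph{added}, and they belong to $K_X$ and $K_Y$ respectively.

When $x_i$ enters the row list, we use Lemma \ref{lem:measure}(i) twice to obtain
\[
z_i=M^\T x_i+g_i,\qquad z_i'=M^\T x_i+g_i'.
\]
For each listed pair $(x_i,y_j)$ with at least one added member, we use Lemma \ref{lem:measure}(ii) once to obtain an estimate $\widehat H_{ij}$ of $H_{ij}:=x_i^\T My_j$.

Call a vector $\alpha$, indexed by the current row list, \emph{admissible} if $\|\alpha\|=1$ and $\alpha$ has at most $7m$ nonzero entries. Write
\[
w_\alpha:=\sum_i\alpha_iM^\T x_i,\qquad z_\alpha:=\sum_i\alpha_iz_i,\qquad z'_\alpha:=\sum_i\alpha_iz_i',
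\]
and
\[
n(\alpha)^2:=\sum_{j\text{ added}}\ip{w_\alpha}{y_j}^2,\qquad
\widehat n(\alpha)^2:=\sum_{j\text{ added}}\Big(\sum_i\alpha_i\widehat H_{ij}\Big)^2 .
\]
Let $C_*$ be the constant of Lemma \ref{lem:noise} below. A vector $y$ may be added to the column list if, for some admissible $\alpha$, one of the following tests is passed:
\begin{align}
&y\in\mathcal N&&\text{and}&&\ip{z_\alpha}y>\widehat n(\alpha)+3C_*\sqrt L,\label{eq:test1}\\
&y=b(z_\alpha)&&\text{and}&&\ip{z'_\alpha}y>\widehat n(\alpha)+3C_*\rho\sqrt\mu.\label{eq:test2}
\end{align}
By continuity, it is enough to search a countable dense set of admissible $\alpha$.

We add columns and rows one at a time, and we stop when no test on either side is passed. The algorithm aborts if the seed weights on either side sum to more than $4\mu$, or if either list reaches $m$ added members. The final estimator is described in Step 4.

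A list has at most $3d$ members, all in $\mathbb B$. Since $4d\le e^\Lambda$, \eqref{eq:crude} gives
\begin{equation}\label{eq:wbound}
w_\alpha\in V,\qquad\|w_\alpha\|\le2d\sqrt\kappa\sqrt{3d}\le e^{3\Lambda}.
\end{equation}
The next two lemmas are proved in Section \ref{sec:noise}.

\begin{lemma}[Seeds]\label{lem:seeds}
With probability at least $1-\delta/4$, we have $\sum_i\omega_i\le4\mu$, and there is a set $I$ of at most $6m$ seeds such that
\[
\sum_{i\in I}\ip{x_i}v^2\ge\frac m{2d}\|v\|^2\qquad\text{for all }v\in U .
\]
\end{lemma}

The set $I$ depends on $\Theta$, and the algorithm does not need to know it.

\begin{lemma}[Noise]\label{lem:noise}
There is an absolute constant $C_*\ge1$, independent of $C_1$ and $C_2$, such that the following hold with probability at least $1-\delta/4$, at every stage and for every admissible $\alpha$:
\begin{enumerate}
\item[(a)] the matrix with rows $g_i$ has norm at most $C_*\sqrt d$;
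\item[(b)] $|\ip{z_\alpha-w_\alpha}y|\le C_*\sqrt L$ for all $y\in\mathcal N$;
\item[(c)] $\ip{w_\alpha}{b(z_\alpha)}\ge\Psi(w_\alpha)-C_*\rho\sqrt\mu$;
\item[(d)] $|\ip{z'_\alpha-w_\alpha}{b(z_\alpha)}|\le C_*\rho\sqrt\mu$;
\item[(e)] $\sum_{j\text{ added}}\big(\sum_i\alpha_i(\widehat H_{ij}-H_{ij})\big)^2\le C_*^2\rho^2\mu$, and hence $|\widehat n(\alpha)-n(\alpha)|\le C_*\rho\sqrt\mu$.
\end{enumerate}
\end{lemma}

We work on the event that both lemmas and their mirror images hold. It has probability at least $1-\delta$. The rest of the argument is deterministic.

\medskip
\noindent\emph{Step 1. The search stops without aborting.}
Suppose that $y$ is added because of $\alpha$, and let $w=w_\alpha$. By (b), (d) and (e), either test implies $\ip wy\ge n(\alpha)+\rho$. In particular, $w\ne0$. With $\nu:=\rho e^{-3\Lambda}$, we get from \eqref{eq:wbound} that
\[
\ip wy^2\ge\nu^2\|w\|^2+\sum_{j\text{ added}}\ip w{y_j}^2=w^\T Jw .
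\]
Here $J:=\nu^2I_V+\sum_{j\text{ added}}(\Pi y_j)(\Pi y_j)^\T$ acts on $V$, and $\Pi$ is the orthogonal projection onto $V$.

By the Cauchy--Schwarz inequality, $(\Pi y)^\T J^{-1}\Pi y\ge1$. Adding $y$ therefore at least doubles $\det J$. After $k\le m$ additions we have $2^k\le(1+k/\nu^2)^r$, and so $k\le Cr\Lambda$. This is less than $m$ if $C_1$ is large. The same holds for rows.

\medskip
\noindent\emph{Step 2. The inequality satisfied at the end.}
When the search stops, both tests fail for every admissible $\alpha$. By (b)--(e),
\[
h_{\mathcal N}(w_\alpha)\le n(\alpha)+5C_*\sqrt L,\qquad\Psi(w_\alpha)\le n(\alpha)+6C_*\rho\sqrt\mu .
\]
The definition of $\Psi$ gives $h_{K_Y}\le h_{\mathcal N}+2\theta+(2\tau/\theta)\Psi$ for $0<\theta\le\sqrt d$. Using $\tau\rho\sqrt\mu=16L$ and $\tau\ge\sqrt d$, we obtain
\begin{equation}\label{eq:fixed}
h_{K_Y}(w_\alpha)\le C\Big(\theta+\frac\tau\theta\,n(\alpha)\Big)\qquad\text{for }\sqrt L\le\theta\le\sqrt d .
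\end{equation}

\medskip
\noindent\emph{Step 3. The added rows and columns determine all rewards.}
From now on, $H$ and $\widehat H$ denote the submatrices indexed by added rows and added columns. For $x\in X$ and $y\in Y$, let
\[
\mathbf u_y:=(x_i^\T My)_{i\text{ added}},\qquad\mathbf v_x:=(x^\T My_j)_{j\text{ added}} .
\]
We claim that there are vectors $\alpha$ and $\beta$, indexed by the added rows and the added columns, such that
\begin{gather}
\|\alpha\|,\|\beta\|\le\frac{C\tau}{\sqrt d},\qquad\|\mathbf v_x-H^\T\alpha\|,\ \|\mathbf u_y-H\beta\|\le C\sqrt d,\label{eq:cross1}\\
\big|x^\T My-\ip\alpha{\mathbf u_y}-\ip{\mathbf v_x}\beta+\alpha^\T H\beta\big|\le C\tau\Lambda.\label{eq:cross2}
\end{gather}

This is trivial if $M=0$. Otherwise write $M=AB^\T$, where $A$ and $B$ have full column rank. Put $\phi(x):=A^\T x$ and $\psi(y):=B^\T y$. Define
\[
P_+:=\sum_{i\text{ added}}\phi(x_i)\phi(x_i)^\T,\qquad P:=P_++\sum_{i\in I}\phi(x_i)\phi(x_i)^\T,
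\]
and define $Q_+$ and $Q$ from the columns in the same way. By Lemma \ref{lem:seeds}, $P\succeq\frac m{2d}A^\T A$ and $Q\succeq\frac m{2d}B^\T B$.

We may assume that
\[
P=Q=\Sigma=\diag(\sigma_k).
\]
To see this, write $P^{1/2}QP^{1/2}=O\Sigma^2O^\T$ with $O$ orthogonal, and replace $(A,B)$ by $(AR,BR^{-\T})$, where $R=P^{-1/2}O\Sigma^{1/2}$.

Every vector $v$ equals $\sum_i\alpha_i\phi(x_i)$, where $i$ runs over $I$ and the added rows and $\alpha_i=\phi(x_i)^\T P^{-1}v$. This $\alpha$ has at most $7m$ nonzero entries, its norm is $\|v\|_{P^{-1}}$, and $w_\alpha=Bv$. By homogeneity, \eqref{eq:fixed} becomes
\begin{equation}\label{eq:norms}
\ip v{\psi(y)}\le C\Big(\theta\|v\|_{P^{-1}}+\frac\tau\theta\|v\|_{Q_+}\Big)\qquad\text{for }\sqrt L\le\theta\le\sqrt d .
\end{equation}
By \eqref{eq:relations}, we also have
\begin{equation}\label{eq:norms0}
\ip v{\psi(y)}\le\|Bv\|\le\frac\tau{\sqrt L}\|v\|_Q .
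\end{equation}

Call the coordinate $k$ \emph{low} if $\sigma_k\le d/\tau$, and \emph{high} otherwise. By \eqref{eq:norms0}, the restriction of $\psi(y)$ to the coordinates with $\sigma_k<L/\tau$ has norm at most $\sqrt\tau$. Split the other low coordinates into at most $1+\log_2d$ groups, each with $\sigma_k\in[\sigma,2\sigma)$ for some $\sigma\in[L/\tau,d/\tau]$. For a unit vector $v$ supported on such a group, use \eqref{eq:norms} with $\theta=\sqrt{\tau\sigma}$. Since $Q_+\preceq Q$, the right-hand side is at most $C\sqrt\tau$. Summing over the groups,
\begin{equation}\label{eq:low}
\|\psi(y)_{\mathrm{low}}\|^2\le C\tau\Lambda .
\end{equation}

Next take $\theta=\sqrt d$ in \eqref{eq:norms}. As a function of $v$, the right-hand side is the support function of the sum of the compact convex sets
\[
\{\psi':\|\psi'\|_P\le C\sqrt d\}\qquad\text{and}\qquad\Big\{\sum_{j\text{ added}}\beta_j\psi(y_j):\|\beta\|\le\frac{C\tau}{\sqrt d}\Big\}.
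\]
Hence $\psi(y)=\psi'+\sum_j\beta_j\psi(y_j)$, with $\psi'$ and $\beta$ obeying these bounds.

The low part of $\sum_j\beta_j\psi(y_j)$ has squared norm at most $\|\beta\|^2d/\tau\le C\tau$, because $Q_+\preceq\Sigma$. The high part of $\psi'$ has squared norm at most $(\tau/d)\|\psi'\|_P^2\le C\tau$. Together with \eqref{eq:low}, this gives $\|\psi'\|^2\le C\tau\Lambda$. Moreover,
\[
\|\mathbf u_y-H\beta\|=\|\psi'\|_{P_+}\le C\sqrt d .
\]
The mirror argument gives $\phi(x)=\phi'+\sum_i\alpha_i\phi(x_i)$ with the corresponding bounds. This proves \eqref{eq:cross1}. The left-hand side of \eqref{eq:cross2} equals $|\ip{\phi'}{\psi'}|$, so \eqref{eq:cross2} follows as well.

\medskip
\noindent\emph{Step 4. The estimator.}
Let $\widehat{\mathbf u}_y:=(\ip{z_i}y)_{i\text{ added}}$, and define $\widehat{\mathbf v}_x$ from the column measurements in the same way. By (a), (e) and \eqref{eq:relations},
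\begin{equation}\label{eq:errors}
\|\widehat{\mathbf u}_y-\mathbf u_y\|,\ \|\widehat{\mathbf v}_x-\mathbf v_x\|\le C\sqrt d,\qquad\|\widehat H-H\|\le\frac{Cd}\tau .
\end{equation}
Let $\widehat\alpha$ and $\widehat\beta$ minimize
\[
\|\widehat{\mathbf v}_x-\widehat H^\T\alpha\|^2+\frac{d^2}{\tau^2}\|\alpha\|^2\qquad\text{and}\qquad\|\widehat{\mathbf u}_y-\widehat H\beta\|^2+\frac{d^2}{\tau^2}\|\beta\|^2,
\]
respectively. Put
\[
F(\alpha,\beta):=\ip\alpha{\widehat{\mathbf u}_y}+\ip{\widehat{\mathbf v}_x}\beta-\alpha^\T\widehat H\beta .
\]
Our estimate of $x^\T\Theta y$ is $F(\widehat\alpha,\widehat\beta)/\sqrt\kappa$.

Let $\alpha$ and $\beta$ be the vectors from Step 3. By \eqref{eq:cross1} and \eqref{eq:errors}, both objectives are at most $Cd$ at these vectors, and hence also at the minimizers. Therefore
\[
|F(\widehat\alpha,\widehat\beta)-F(\alpha,\beta)|
=\big|\ip{\widehat\alpha-\alpha}{\widehat{\mathbf u}_y-\widehat H\widehat\beta}+\ip{\widehat{\mathbf v}_x-\widehat H^\T\alpha}{\widehat\beta-\beta}\big|\le C\tau .
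\]
By \eqref{eq:cross1}, \eqref{eq:cross2} and \eqref{eq:errors}, we also have $|F(\alpha,\beta)-x^\T My|\le C\tau\Lambda$. The error of the estimate is thus at most $C\tau\Lambda/\sqrt\kappa=C\eps/C_2$. This is at most $\eps/4$ if $C_2$ is large.

\medskip
\noindent\emph{Step 5. The number of observations.}
The rules for aborting make the following bounds hold on every outcome. The weights on each list, with weight one for an added member, sum to at most $5\mu$. Since $\kappa\ge d$, the row and column measurements use at most $Cd\kappa\mu$ observations. The entry measurements use at most
\[
Cm\Big(\frac{\kappa\mu}{\rho^2}+d\Big)\le Cm\kappa\mu\,\frac{d\Lambda^2}L+Cmd\le Cd\kappa m\Lambda^2 .
\]
Finally, $\kappa=Cd^2\Lambda^4/(L\eps^2)$ and $m/L=\sqrt{m/(d\Lambda)}\le C\sqrt{r/d}$. The total is therefore at most \eqref{eq:budget}. \qed

\section{Proofs of Lemmas \ref{lem:seeds} and \ref{lem:noise}}\label{sec:noise}

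\begin{proof}[Proof of Lemma \ref{lem:seeds}]
Let $\Pi$ be the orthogonal projection onto $U$, and let $l_i:=\|\Pi x_i^\circ\|^2$, so that $\sum_il_i\le r$. Put
\[
p_i:=\min\Big\{1,\frac md+\frac{ml_i}r\Big\},\qquad I:=\{i:\zeta_i\le p_i\}.
\]
We have $\E|I|\le3m$ and $\E\sum_i\omega_i=2m(1+\log(d/m))\le2\mu$. By the scalar Chernoff bound, $|I|\le6m$ and $\sum_i\omega_i\le4\mu$ except with probability $e^{-m}+e^{-2\mu/3}$.

The matrices $Z_i:=p_i^{-1}\mathbf 1_{\{i\in I\}}(\Pi x_i^\circ)(\Pi x_i^\circ)^\T$ are independent, and their means sum to the identity on $U$. If $p_i<1$, then $\|Z_i\|\le r/m$. If $p_i=1$, then $Z_i$ is deterministic and can be split into summands of norm at most $r/m$. By Lemma \ref{lem:chernoff}, $\sum_iZ_i\succeq I_U/2$ except with probability $re^{-m/(8r)}$.

For $i\in I$ we have $\omega_i\ge m/(dp_i)$, which gives the stated inequality. The three failure probabilities sum to at most $\delta/4$ if $C_1$ is large.
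\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Let $G$ and $G'$ be the $(2d+m)\times d$ matrices with rows $g_i$ and $g_i'$, where unused rows are filled with fresh Gaussian vectors. Each row is standard Gaussian conditionally on everything drawn before it. Hence $G$ and $G'$ are independent standard Gaussian matrices. By Lemma \ref{lem:gauss}, both have norm at most $C\sqrt d$ except with probability $2e^{-d}$. This gives (a).

Let $\mathcal D$ be the set of pairs $(\alpha,w)$, where $\alpha\in\R^{2d+m}$ is a unit vector with at most $7m$ nonzero entries, $w\in V$ and $\|w\|\le e^{3\Lambda}$. This set is deterministic. By \eqref{eq:wbound}, it contains every pair $(\alpha,w_\alpha)$ that the algorithm can meet. It is therefore enough to bound, uniformly on $\mathcal D$, the functions
\[
\max_{y\in\mathcal N}|\ip{G^\T\alpha}y|,\qquad\Psi(w)-\ip w{b(w+G^\T\alpha)},\qquad|\ip{G'^\T\alpha}{b(w+G^\T\alpha)}| .
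\]
When $\|G\|,\|G'\|\le C\sqrt d$, each of them is $Ce^{4\Lambda}$-Lipschitz on $\mathcal D$. The set $\mathcal D$ has a net of radius $\rho e^{-4\Lambda}$ with at most $e^{C(m+r)\Lambda}\le e^{C\mu}$ points.

At a fixed point of the net, $G^\T\alpha$ and $G'^\T\alpha$ are independent standard Gaussian vectors. The first function exceeds $u$ with probability at most $2e^{L-u^2/2}$. The second exceeds $3\rho u$ with probability at most $3e^{-u^2/2}$, by Lemma \ref{lem:response}. The third exceeds $\rho u$ with probability at most $2e^{-u^2/2}$, because $b$ takes values in $\rho\mathbb B$. Take $u=C\sqrt L$ in the first case and $u=C\sqrt\mu$ in the other two. A union bound gives (b), (c) and (d) except with probability $Ce^{-\mu}$.

For (e), let $E$ be the $(2d+m)\times m$ matrix of errors $\widehat H_{ij}-H_{ij}$ in the added columns, with zeros for entries that are never measured. Fix unit vectors $\alpha$ and $\beta$. Applying Lemma \ref{lem:measure}(ii) to the entries in the order in which they are measured gives $\E\exp(\lambda\alpha^\T E\beta)\le\exp(\lambda^2\rho^2)$. A union bound over the supports of $\alpha$ and over $1/4$-nets shows that $\|E^\T\alpha\|\le C\rho\sqrt\mu$ for all unit $\alpha$ with at most $7m$ nonzero entries, except with probability $e^{-\mu}$. At any stage, the errors in (e) form a subvector of $E^\T\alpha$.

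The total failure probability is at most $Ce^{-\mu}\le\delta/4$ if $C_1$ is large.
\end{proof}

\section{Proof of Lemma \ref{lem:response}}\label{sec:response}

\noindent\emph{Step 1. Construction.}
Take $S$ from Lemma \ref{lem:ell}, scaled so that $\E|Sg|_K=1/16$. Then $\E h_{S^{-1}K}(g)\le Cd\log(2d)$. Choose $\mathcal N\subset K$ so that $S^{-1}\mathcal N$ is a maximal $\tau$-separated subset of $S^{-1}K$. By Lemma \ref{lem:gauss}(i), $|\mathcal N|\le e^L$ if $C_0$ is large. By maximality, every $y\in K$ can be written as
\begin{equation}\label{eq:split}
y=y_0+y_1,\qquad y_0\in\mathcal N,\quad y_1\in2K,\quad\|S^{-1}y_1\|\le\tau .
\end{equation}

Put $D:=(S^{-2}+\tau^2I)^{-1/2}$ and $K':=K\cap\rho\mathbb B$, and define
\[
b(z):=\operatorname*{arg\,max}_{y\in K'}\Big\{\ip zy-\frac12\|y\|_{D^{-1}}^2\Big\}.
\]
The objective is $\tau$-strongly concave and $\tau\ge1$, so $b$ is $1$-Lipschitz.

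\medskip
\noindent\emph{Step 2. A noiseless problem.}
Fix $w$. Let $p$ maximize $\ip wq-\frac14\|q\|_{D^{-1}}^2$ over $q\in K'/2$, and let $\Gamma$ be the maximum. We claim that
\begin{equation}\label{eq:Gamma}
\Gamma\ge2\Psi(w).
\end{equation}
Apply \eqref{eq:split} to a point $y\in K$ with $\ip wy=h_K(w)$. Then $\ip w{y_1}\ge h_K(w)-h_{\mathcal N}(w)$, and
\[
\|y_1\|_{D^{-1}}^2\le\|y_1\|\,\|D^{-1}y_1\|\le2\sqrt{\tau^2+4\tau^2}\le5\tau .
\]
For $0\le\theta\le\sqrt d$, the point $q=(\theta/\tau)y_1$ lies in $(\rho/8)K\subset K'/2$. Hence $\Gamma\ge(\theta/\tau)(\ip w{y_1}-5\theta/4)$, which proves \eqref{eq:Gamma}.

\medskip
\noindent\emph{Step 3. Most of the noise fits inside the body.}
Since $D^2\preceq S^2$, the vector $Sg$ has the law of $Dg$ plus an independent centered Gaussian vector. By Jensen's inequality, $\E|Dg|_K\le1/16$. Also $\E\|Dg\|\le\sqrt d/\tau=\rho/16$. Markov's inequality now gives $\Prob(Dg\in K'/4)\ge1/2$.

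By Lemma \ref{lem:gauss}(ii), with probability at least $1-e^{-u^2/2}$ we can write
\[
g=g_1+g_2,\qquad Dg_1\in K'/4,\qquad\|g_2\|\le u .
\]
The vector $p$ is deterministic and $\|p\|\le\rho/2$. So, with probability at least $1-2e^{-u^2/2}$, we also have $|\ip pg|\le\rho u/2$. We work on the intersection of these two events. There $|\ip p{g_1}|\le\rho u$.

\medskip
\noindent\emph{Step 4. Comparison of the two problems.}
Write $b=b(w+g)$ and $e:=b-Dg_1$. The point $y:=Dg_1+p$ lies in $K'$. The optimality of $b$ gives $\ip{w+g-D^{-1}b}{y-b}\le0$, that is,
\[
\ip{w+g_2}{e-p}\ge\ip{D^{-1}e}{e-p}\ge-\frac14\|p\|_{D^{-1}}^2 .
\]
Since $\|e-p\|=\|b-y\|\le2\rho$, it follows that
\begin{equation}\label{eq:e}
\ip we\ge\Gamma-2\rho u .
\end{equation}

It remains to bound $\ip w{Dg_1}$ from below. Put $\xi:=w-\frac12D^{-1}p$. The optimality of $p$ gives $\ip\xi q\le\ip\xi p\le\Gamma$ for all $q\in K'/2$. Taking $q=-2Dg_1$, we find $\ip\xi{Dg_1}\ge-\Gamma/2$. Therefore
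\[
\ip w{Dg_1}=\ip\xi{Dg_1}+\frac12\ip p{g_1}\ge-\frac\Gamma2-\frac{\rho u}2 .
\]
Adding \eqref{eq:e} and using \eqref{eq:Gamma}, we obtain $\ip wb\ge\Gamma/2-3\rho u\ge\Psi(w)-3\rho u$. \qed

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:A}

We give one construction for each of the two terms; the theorem follows by using the one with the larger term. In both, the arms form a random code and $\Theta$ contains one codeword. We compare this with a model in which the codeword is replaced by a fresh Gaussian vector. Throughout, $s:=2\eps\le1/2$, the algorithm makes exactly $T$ observations, and $o(1)$ refers to $d\to\infty$, uniformly in the other parameters.

\subsection{A comparison lemma}
Let $\gamma$ be a Gaussian measure in dimension at most $2d$. Let $\theta_1,\dots,\theta_N$ be independent samples from $\gamma$, where $L:=\log N\ge\sqrt d$. The sets $\{f>0\}$, with $f$ a polynomial of degree at most four, form a class of VC dimension at most $Cd^4$. The expected uniform deviation of the empirical measure on this class is at most $Cd^2/\sqrt N$ \cite[Section 8.3]{Ver}. Hence, with probability $1-o(1)$,
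\begin{equation}\label{eq:disc}
\sup_f\Big|\frac1N|\{i:f(\theta_i)>0\}|-\gamma(f>0)\Big|\le N^{-1/3}.
\end{equation}

Fix points that satisfy \eqref{eq:disc}. Let $P_\theta$ be the law of the full record $\mathcal H$ of an experiment with parameter $\theta$. Put $\bar P:=\int P_\theta\,d\gamma$ and $q_{\mathcal H}(\theta):=(dP_\theta/d\bar P)(\mathcal H)$. We write $\Prob_\gamma$ for the \emph{Gaussian model}, in which $\theta\sim\gamma$ and $\mathcal H\sim P_\theta$.

\begin{lemma}\label{lem:transfer}
Suppose that $\log q_{\mathcal H}$ is always a polynomial of degree at most four. Let $i_*$ be uniform on $\{1,\dots,N\}$, and let $\mathcal H\sim P_{\theta_{i_*}}$. Then every estimator $\hat\imath=\hat\imath(\mathcal H)$ satisfies
\[
\Prob(\hat\imath\ne i_*)\ge\Prob_\gamma\big(\log q_{\mathcal H}(\theta)\le L/4\big)-2N^{-1/12}.
\]
\end{lemma}

\begin{proof}
The left-hand side equals $\E_{\bar P}\frac1N\sum_{i\ne\hat\imath}q_{\mathcal H}(\theta_i)$. Put $q':=\min\{q_{\mathcal H},N^{1/4}\}$. Integrating \eqref{eq:disc} over the level sets of $q'$ gives
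\[
\frac1N\sum_{i\ne\hat\imath}q_{\mathcal H}(\theta_i)\ge\frac1N\sum_iq'(\theta_i)-N^{-3/4}\ge\int q'\,d\gamma-2N^{-1/12}.
\]
Now use $q'\ge q_{\mathcal H}\mathbf 1_{\{q_{\mathcal H}\le N^{1/4}\}}$ and average over $\bar P$.
\end{proof}

We use one more property of the code. Let $x_1,\dots,x_N$ be independent $N(0,I/d)$ vectors, where $N\le\lceil e^{c_1d}\rceil$ and $c_1$ is a small absolute constant. Standard tail bounds show that, with probability $1-o(1)$,
\begin{equation}\label{eq:code}
0.9\le\|x_i\|^2\le1.1\quad\text{and}\quad|\ip{x_i}{x_k}|\le1/4\qquad\text{for all }i\ne k .
\end{equation}

\subsection{The term $rd^2$}
Let $\gamma=N(0,I/d)$ and $N=\lceil e^{c_1d}\rceil$. Fix points $\theta_i=x_i$ that satisfy \eqref{eq:disc} and \eqref{eq:code}. Take
\[
X=\{x_1,\dots,x_N\},\qquad Y=\{e_1,\dots,e_r\},\qquad\Theta=s\sum_{k\le r}u_ke_k^\T .
\]
First let $u_1,\dots,u_r$ be independent with law $\gamma$. In this model, some $e_j$ is played at most $T/r$ times in expectation. We regard $\theta=u_j$ as the parameter, and we keep the other columns Gaussian.

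The likelihood factors over the columns, so $\log q_{\mathcal H}$ is quadratic and the posterior law of $u_j$ is Gaussian. Comparing the prior and posterior entropies gives
\[
\E_\gamma\log q_{\mathcal H}(\theta)=\frac12\,\E_\gamma\log\det\Big(I+\frac{s^2}d\sum_{t:\,a_t'=e_j}a_ta_t^\T\Big)\le\frac{s^2T}{rd}.
\]
The negative part of $\log q_{\mathcal H}(\theta)$ has mean at most $1$, since $q\log(1/q)\le1$. If $T\le crd^2/s^2$ with $c$ small, Markov's inequality gives $\Prob_\gamma(\log q_{\mathcal H}(\theta)>L/4)\le0.1$.

Now let $u_j=x_{i_*}$. By Lemma \ref{lem:transfer}, the first arm returned by the algorithm differs from $x_{i_*}$ with probability at least $0.9-o(1)$. With probability $1-o(1)$, we also have $|\ip{x_i}{u_k}|\le1/4$ for all $i$ and all $k\ne j$. In that case $\Theta\in\mathcal M_r$, the pair $(x_{i_*},e_j)$ has reward at least $0.9s$, and every other pair has reward at most $s/4$. The difference exceeds $\eps$. By averaging, the algorithm fails with probability at least $1/2$ for some fixed $\Theta\in\mathcal M_r$.

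\subsection{The term $d^{5/2}/\log^2d$}
Let $\gamma$ be the law of a pair $\theta=(u,u')$ of independent $N(0,I/d)$ vectors, and let $\Theta=su(u')^\T$. Then $\log q_{\mathcal H}$ has degree at most four. Let $N=\lceil e^{\sqrt d}\rceil$ and $\theta_i=(x_i,y_i)$, and take $X=\{x_i\}$ and $Y=\{y_i\}$.

We fix these points so that \eqref{eq:disc} holds, and so that both $X$ and $Y$ satisfy \eqref{eq:code} and the following condition:
\begin{equation}\label{eq:spread}
\big|\{i:x_i^\T\Delta x_i>25L/d\}\big|<d\qquad\text{whenever }0\preceq\Delta\preceq I,\ \tr\Delta\le2L .
\end{equation}
To see that this is possible, let $X_J$ be the matrix formed by a given set $J$ of $d$ of the points. The function $\sup_\Delta\|\Delta^{1/2}X_J\|_F$ is $1$-Lipschitz in the Frobenius norm, and its mean is at most $\sqrt{2L}\,\E\|X_J\|\le2\sqrt{2L}$. By Lemma \ref{lem:gauss}, it exceeds $5\sqrt L$ with probability at most $e^{-2dL}$. There are at most $e^{dL}$ sets $J$, so \eqref{eq:spread} holds with probability $1-o(1)$.

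If $\theta=\theta_{i_*}$, then $\Theta\in\mathcal M_1$ and the best reward is at least $0.81s$. Every pair whose first arm is not $x_{i_*}$ has reward at most $0.275s$, and is therefore not $\eps$-optimal. By Lemma \ref{lem:transfer}, it suffices to prove that
\begin{equation}\label{eq:goal}
\Prob_\gamma\big(\log q_{\mathcal H}(\theta)>L/4\big)\le0.03+o(1)\qquad\text{if }T\le\frac{cd^{5/2}}{s^2\log^2d}.
\end{equation}
The rest of the proof takes place in the Gaussian model.

\medskip
\noindent\emph{Step 1. Reduction to the mean rewards.}
Let $f_t:=s\ip{a_t}u\ip{a_t'}{u'}$, and let $P_\varnothing$ be the law of the record when $\Theta=0$. Then
\[
\log q_{\mathcal H}(\theta)=\sum_tf_t^2+\sum_t\Big(f_t\xi_t-\frac12f_t^2\Big)+\log\frac{dP_\varnothing}{d\bar P}(\mathcal H).
\]
The exponentials of the last two terms have mean at most one. Each of these terms is therefore at most $L/16$ with probability $1-o(1)$. So it is enough to show that $\sum_tf_t^2\le L/16$ with probability at least $0.97-o(1)$.

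\medskip
\noindent\emph{Step 2. A weak estimate of $u$ does not reveal a good arm.}
Let $\mathcal F_t$ be generated by $u'$, the first $t$ rounds, and the arms chosen for round $t+1$. Given $\mathcal F_t$, the vector $u$ is Gaussian with some mean $m_t$ and with covariance
\[
\Big(dI+s^2\sum_{i\le t}\ip{a_i'}{u'}^2a_ia_i^\T\Big)^{-1}=:\frac{I-\Delta_t}d .
\]
The matrices $\Delta_t$ increase with $t$ and satisfy $0\preceq\Delta_t\preceq I$. Moreover,
\[
\tr\Delta_t\le2S_t,\qquad\text{where }S_t:=\frac{s^2}d\sum_{i\le t}\ip{a_i'}{u'}^2 .
\]
Both $\Delta_t$ and $S_t$ are $\mathcal F_{t-1}$-measurable. Put $\eta^2:=32(\log d)/d$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:noarm}
\max_{x\in X}|\ip x{m_t}|\le\eta\qquad\text{for all $t\le T$ with $S_t\le L$}.
\end{equation}

For fixed $x$, the martingale $\ip x{m_t}$ has conditionally Gaussian increments, with accumulated variance $x^\T\Delta_tx/d$. Let $\nu_x$ be the first $t$ with $x^\T\Delta_tx>25L/d$. Then $\nu_x-1$ is a stopping time. Before time $\nu_x$, the martingale leaves $[-\eta/2,\eta/2]$ with probability at most $2\exp(-\eta^2d^2/(200L))$. Since $L^2\le4d$, this is $o(1/N)$, and we take a union bound over $X$.

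For later times, consider the events $\mathcal E_x:=\{\nu_x\le T,\ S_{\nu_x}\le L\}\in\mathcal F_{\nu_x-1}$. By \eqref{eq:spread} and the monotonicity of $\Delta_t$, fewer than $d$ of them occur on any outcome. Hence $\sum_x\Prob(\mathcal E_x)\le d$. The total variance of each martingale is at most $2/d$. Given $\mathcal E_x$, it therefore moves by more than $\eta/2$ after time $\nu_x-1$ with probability at most $2\exp(-\eta^2d/16)=2d^{-2}$. Summing over $x$ proves \eqref{eq:noarm}.

\medskip
\noindent\emph{Step 3. Neither side can start the amplification.}
Let $\sigma$ be the first $t$ with $\max_x|\ip x{m_t}|>\eta$. Define $S_t'$ and $\sigma'$ by exchanging the two sides. On the event $\{\sigma\ge t\}\in\mathcal F_{t-1}$,
\[
\E\big[\ip{a_t}u^2\mid\mathcal F_{t-1}\big]\le\frac2d+\eta^2\le2\eta^2 .
\]
Put $k:=200\eta^2s^2T/d$. This inequality and its mirror image give
\[
\E S'_{T\wedge\sigma}\le\frac k{100},\qquad\E S_{T\wedge\sigma'}\le\frac k{100},\qquad
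\E\sum_{t\le T\wedge\sigma}f_t^2\,\mathbf 1_{\{S_t\le k\}}\le2\eta^2dk .
\]
If $c$ in \eqref{eq:goal} is small, then $k\le L$ and $2\eta^2dk\le L/1600$. By Markov's inequality, with probability at least $0.97-o(1)$ we have $S'_{T\wedge\sigma}\le k$ and $S_{T\wedge\sigma'}\le k$, the last sum is at most $L/16$, and \eqref{eq:noarm} holds on both sides.

On this event, let $t_*:=\min\{T,\sigma,\sigma'\}$. Then $S_{t_*},S'_{t_*}\le k\le L$, so \eqref{eq:noarm} rules out both $t_*=\sigma$ and $t_*=\sigma'$. Hence $t_*=T$, and the truncated sum equals $\sum_{t\le T}f_t^2$. This proves \eqref{eq:goal}, and the theorem follows. \qed

\section{Proofs of Lemmas \ref{lem:design} and \ref{lem:measure}, Theorem \ref{thm:classical} and Corollary \ref{cor:regret}}\label{app:B}

\subsection{Proof of Lemma \ref{lem:design}}
Choose $y_1^\circ,\dots,y_{2d}^\circ\in Y$, with repetition allowed, to maximize $\det\sum_jy_j^\circ(y_j^\circ)^\T$. Change coordinates so that this sum is $I$. Replacing $y_j^\circ$ by any $y\in Y$ cannot increase the determinant, so
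\[
(1-\|y_j^\circ\|^2)(1+\|y\|^2)+\ip{y_j^\circ}y^2\le1 .
\]
Summing over $j$ gives $d(1+\|y\|^2)+\|y\|^2\le2d$. Hence $\|y\|\le1$.

\subsection{Proof of Lemma \ref{lem:measure}}
Let $a\in X$. Play each pair $(a,y_j^\circ)$ exactly $n$ times, and let $\bar R_j$ be the average reward. Then $\sum_j\bar R_jy_j^\circ$ has law $N(\Theta^\T a,I/n)$.

By Carath\'eodory's theorem, $x=\sum_kc_ka^{(k)}$ with at most $d+1$ arms $a^{(k)}\in X$, nonzero coefficients $c_k$, and $\sum_k|c_k|\le1$. Use $n_k=\lceil\kappa\omega|c_k|\rceil$ for $a^{(k)}$, and combine the results with weights $\sqrt{\kappa\omega}\,c_k$. The noise has covariance $\kappa\omega\sum_k(c_k^2/n_k)I\preceq I$. We add independent Gaussian noise to make it exactly $I$. This proves (i).

For (ii), write $x$ and $y$ as the means of independent random elements of $X\cup-X$ and $Y\cup-Y$. Play the corresponding arms, and multiply the reward by the two signs. The result is a variable in $[-1,1]$ with mean $x^\T\Theta y$, plus an independent standard Gaussian variable. By Hoeffding's lemma, its centered moment generating function is at most $e^{\lambda^2}$. Average the stated number of copies and multiply by $\sqrt{\kappa\omega\omega'}$.

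\subsection{Proof of Theorem \ref{thm:classical}}
Play each pair $(x_i^\circ,y_j^\circ)$ exactly $n$ times, and let $\bar R_{ij}$ be the average reward. Then
\[
\widehat\Theta:=\sum_{i,j}\bar R_{ij}x_i^\circ(y_j^\circ)^\T=\Theta+G/\sqrt n,
\]
where $G$ is a standard Gaussian matrix. Since $X,Y\subset\mathbb B$, we have $\|\widehat\Theta-\Theta\|_{X,Y}\le\|G\|/\sqrt n$. By Lemma \ref{lem:gauss}, it suffices to take $n=\lceil(2\sqrt d+\sqrt{2\log(1/\delta)})^2/\eps^2\rceil$.

\subsection{Proof of Corollary \ref{cor:regret}}
For the lower bound, take the largest $\eps\le1/4$ for which $T$ satisfies the condition of Theorem \ref{thm:lower}. Given a policy, return the pair played in a uniformly random round. For some $\Theta$, this pair is not $\eps$-optimal with probability at least $1/2$. The expected regret is then at least $\eps T/2$.

For the first upper bound, run Theorem \ref{thm:main} with $\delta=1/T$ and $\eps=(d^{5/2}\sqrt r/T)^{1/3}$, and then play a best pair for $\widehat\Theta$. If $\eps>1/2$, the bound is trivial.

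The second upper bound is that of \cite{JJYK}. In our normalization it is obtained as follows. By \eqref{eq:crude}, we may replace $X$ and $Y$ by $1/(dT)$-nets at a total cost of $O(1)$. This leaves a linear bandit in dimension $d^2$ with $k=e^{O(d\log(dT))}$ arms. Phased elimination \cite[Chapter 22]{LS} has regret $\widetilde O(\sqrt{d^2T\log k})$ on this problem.

\end{document}
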